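\documentclass[]{siamltex}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\hk}{\hat\kappa}
\newtheorem{remark}{Remark}

\title{Global acceleration of truncated Newton methods by Quasi-Newton preconditioners for spectrally equivalent SPD Jacobians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the total number of Conjugate Gradient iterations in a line search truncated Newton method whose preconditioner receives one BFGS or SR1 update per Newton step. SR1 is replaced by BFGS when its denominator fails a positivity test. We assume exact arithmetic, SPD Jacobians lying within a factor $\omega$ of a fixed matrix, and an initial preconditioner scaled so that the preconditioned spectra lie in $[1/\kappa,1]$. The starting point is arbitrary, no modulus of continuity of the Jacobian is needed, and the inner solver may use approximate Jacobians. With $m$ inner iterations per step and no update, one digit of accuracy can cost order $\kappa/m$ iterations. We prove that $k_{\max}\le m/4$ secant pairs, with periodic restarts, reduce this to $O(\kappa\log m/(mk_{\max})+\sqrt{\kappa\log m}+m)$. For $m$ and $k_{\max}$ of order $(\kappa\log\kappa)^{1/4}$ this is $O(\sqrt{\kappa\log\kappa})$, within a factor $\sqrt{\log\kappa}$ of the worst-case cost of unrestarted Conjugate Gradients on one linear system. With a safeguard and no restarts, the same order holds for every stopping rule that allows at most $\sqrt\kappa$ iterations per step, up to an additive term independent of $\kappa$. The constants depend on $\omega$ and on the line search, but not on the dimension.
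\end{abstract}

\section{Introduction}
This paper is concerned with the cost of an Inexact Newton method whose preconditioner is corrected by Quasi-Newton updates. Let $F:\R^n\to\R^n$ be the gradient of a function $f$, and let its Jacobian $J(x)$ be symmetric positive definite (SPD). A truncated Newton step for $F(x)=0$ reads
\begin{equation}\label{newton}
J_ku_k\approx-F(x_k),\qquad x_{k+1}=x_k+t_ku_k .
\end{equation}
Here $J_k$ is $J(x_k)$ or an approximation of it, $u_k$ is the result of $m_k$ iterations of the Preconditioned Conjugate Gradient (PCG) method, and $t_k$ is a step length. For large problems the relevant cost is the total number of linear iterations, $N=\sum_k m_k$.

Secant updates have long been used to build the preconditioners $P_k$ for (\ref{newton}); see \cite{Nash,Martinez,MN,BBMP}. Bergamaschi, Mar\'{\i}n and Mart\'{\i}nez \cite{BMM} correct an initial preconditioner $P_0$ by the BFGS or the SR1 formula, with one secant pair per Newton step. They observe modest savings when the Newton systems are solved accurately, and much larger ones in an eigenvalue computation where the inner iteration is cut off after 50 steps.

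The theory of these preconditioners does not account for such savings. Its main results are bounded deterioration estimates \cite{BBM,BMM}, which state that near the solution $P_kJ(x_k)$ is not much worse than $P_0J(x_0)$. For a fixed matrix there are interlacing theorems \cite{GST}, and the method is a relative of the nested Krylov solver GCRO \cite{deS}. If moreover $m_k=1$, it reduces to PCG \cite{Naz,Bourhis}. Far from the solution, however, the Jacobian may change by a constant factor at every step. The steps are then not conjugate, and the deterioration estimates lose a constant factor each time.

We show that the updates accelerate the method in this regime too. We assume that all Jacobians lie between $A$ and $\omega A$ for some SPD matrix $A$, which need not be known, and that $P_0$ is scaled so that the preconditioned spectra lie in $[1/\kappa,1]$. For many discretized nonlinear elliptic problems $\omega$ is independent of the mesh while $\kappa$ is large. Let $\ell=\log(1/\varepsilon)$, where $\varepsilon$ is the required reduction of $f-\min f$. Without updates, the choice $m_k=m$ can require $(\kappa-1)\ell/(4m)$ linear iterations. With updates we prove the following bounds, in exact arithmetic and from every starting point. The constants depend only on $\omega$ and on the line search, and SR1 is used subject to a test on its denominator.
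\begin{itemize}
\item If $m_k=m$ and the preconditioner is restarted every $k_{\max}\le m/4$ steps, then
\[
N\le mk_{\max}+C\Big(\frac{\kappa\log m}{m\,k_{\max}}+\sqrt{\kappa\log m}+m\Big)\ell
\]
(Corollary \ref{cor:lm}). Up to a logarithm, storing $k_{\max}$ pairs has the effect of multiplying $m$ by $k_{\max}$.
\item If $m_k=4k+1$ and there are no restarts, then $N=O(\sqrt{\kappa\log 2\kappa}\,\ell+\ell^2)$, and at most $\sqrt N$ Newton steps are taken (Corollary \ref{cor:grow}).
\item With a safeguard and no restarts, $N=O((\sqrt{\kappa\log2\kappa}+m)\ell+\ell^2\log\ell)$ for every stopping rule with $1\le m_k\le m$ (Theorem \ref{th:safe}).
\item With neither safeguard nor restarts, every stopping rule needs $O(\sqrt\kappa\,\ell+\ell^2)$ Newton steps (Theorem \ref{th:outer}). This includes the classical BFGS method with exact line search.
\end{itemize}

The order $\sqrt\kappa\,\ell$ is attained by Nesterov's method \cite{Nes}, and accelerated schemes have been designed around regularized Newton and Quasi-Newton steps \cite{MS,MP}. Our point is that the standard algorithm comes close to it with no extrapolation and no regularization. For comparison, the dimension-free global rates for BFGS in \cite{JJM} are at best of gradient descent type, although they hold on a larger class of functions. The superlinear rates of \cite{JJM,RN} and the amortized bounds for rank-one preconditioner updates in \cite{DH,Vladu} depend on the dimension in general. The memory that subspace methods need for acceleration is studied in \cite{KDG}.

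Our proof follows the single number $e_k^TP_k^{-1}e_k$, where $e_k$ is the error, instead of the spectrum of $P_kJ_k$. If $m$ PCG iterations produce only a small decrease of $f$, the subsequent update removes from this number roughly $m^2$ times the amount guaranteed for a gradient step. The update also adds a term caused by the nonlinearity, but this term is smaller than the natural size of $e_k^TP_k^{-1}e_k$ by a factor of order $\omega/\kappa$. The resulting Lyapunov function is modelled on the one used by Karimi and Vavasis \cite{KV} for linear Conjugate Gradients. We also use identities of Hestenes and Stiefel \cite{HS} and a form of Powell's determinant argument \cite{Powell}.

Section 2 describes the method and the properties of the two updates. Section 3 studies the effect of an update on the error. The iteration counts are proved in Section 4. Section 5 gives lower bounds and an application to elliptic problems, and Section 6 contains our conclusions.

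\section{BFGS and SR1 recurrences in a truncated Newton method}
We write $\preceq$ for the Loewner order, $\|v\|_H^2=v^THv$, and $B_k=P_k^{-1}$. Arithmetic is exact throughout.

\medskip\noindent{\bf Assumptions.} There are an SPD matrix $A$ and numbers $\kappa\ge\omega\ge1$ such that:
\begin{enumerate}
\item $f$ is twice continuously differentiable and $A\preceq J(x)\preceq\omega A$ for all $x\in\R^n$;
\item the matrices $J_k$ in (\ref{newton}) are SPD and $J_k\preceq\omega A$;
\item $\omega A\preceq B_0\preceq\kappa A$.
\end{enumerate}
\medskip

The left inequality in Assumption 3 is a scaling of the initial preconditioner, of the kind recommended in \cite[Remark 1]{BMM}. The matrices $J_k$ need not be related to one another or to $J(x_k)$ in any other way.

\medskip\noindent{\bf Notation.} Let $x_*$ be the minimizer of $f$, and put
\[
e_k=x_*-x_k,\qquad r_k=-F(x_k),\qquad E_k=2\,(f(x_k)-f(x_*)).
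\]
Taylor expansions at $x_*$ and at $x_k$ give
\begin{equation}\label{convex}
\|e_k\|_A^2\le E_k,\qquad r_k^Te_k\ge\tfrac12\big(E_k+\|e_k\|_A^2\big).
\end{equation}

\subsection{The updates}
For an SPD matrix $P$ and a pair $(s,y)$ with $y^Ts>0$, the two formulas are
\begin{align}
P_+&=\Big(I-\frac{sy^T}{y^Ts}\Big)P\Big(I-\frac{ys^T}{y^Ts}\Big)+\frac{ss^T}{y^Ts} &&\text{(BFGS)},\label{bfgs}\\
P_+&=P+\frac{(s-Py)(s-Py)^T}{y^T(s-Py)} &&\text{(SR1)}.\label{sr1}
\end{align}
The method is stated as Algorithm \ref{alg}, where $\sigma\ge1$ is a constant describing the line search.

\begin{algorithm}[ht]
\begin{algorithmic}
\State 1. Apply $m_k\ge1$ PCG iterations to $J_ku=r_k$, starting from $0$, with preconditioner $P_k$.
\State \quad Call the result $u_k$ and put $d_k=r_k^Tu_k$.
\State 2. Choose $t_k>0$ such that $f(x_k+t_ku_k)\le f(x_k)-d_k/(2\sigma)$.
\State 3. Set $s_k=t_ku_k$, $x_{k+1}=x_k+s_k$, $y_k=F(x_{k+1})-F(x_k)$.
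\State 4. Obtain $P_{k+1}$ from $P_k$ and $(s_k,y_k)$ by (\ref{bfgs}), or by (\ref{sr1}) if its denominator is positive.
\end{algorithmic}
\caption{Step $k$ of the preconditioned truncated Newton method}\label{alg}
\end{algorithm}

If $J_k\succeq A$, as for the exact Jacobian, then $d_k=\|u_k\|_{J_k}^2$ gives $f(x_k+tu_k)\le f(x_k)-td_k+\omega t^2d_k/2$. Hence exact line search satisfies line 2 with $\sigma=\omega$. Halving $t$, starting from $1$, until $f$ decreases by $td_k/4$ satisfies it with $\sigma=3\omega$, and with $\sigma=2$ when the unit step is accepted.

In Sections \ref{sec:safe} and \ref{sec:outer} we allow SR1 only if
\begin{equation}\label{margin}
y^T(s-Py)\ge\tfrac12\,y^Ts .
\end{equation}
The next lemma collects known properties of the updates.

\begin{lemma}\label{lem:update}
Let $P=B^{-1}$ be SPD, $s\ne0$, and $y=Hs$ with $H$ SPD. Let $P_+$ be given by {\rm(\ref{bfgs})}, or by {\rm(\ref{sr1})} with a positive denominator. Then $P_+=B_+^{-1}$ is SPD, and:
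\begin{enumerate}
\item[\rm(i)] $\displaystyle B_+\preceq B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts}$, where $\displaystyle\frac{yy^T}{y^Ts}\preceq H$;
\item[\rm(ii)] $v^TP_+v=v^TPv$ for all $v$ in some hyperplane;
\item[\rm(iii)] $\det B/\det B_+$ equals $s^TBs/y^Ts$ for BFGS, and is at most twice this number for SR1 under {\rm(\ref{margin})}.
\end{enumerate}
\end{lemma}
\begin{proof}
For BFGS, positive definiteness, equality in the first relation of (i), and (iii) are standard \cite{NW}. The second relation of (i) is the Cauchy--Schwarz inequality for $H$. In (ii) take the hyperplane orthogonal to $s$ for BFGS, and to $s-Py$ for SR1.

Every $v$ can be written as $v_0+cy$ with $s^Tv_0=0$. Both updates satisfy $P_+y=s$, so $v^TP_+v=v_0^TP_+v_0+c^2y^Ts$. The first term equals $v_0^TPv_0$ for BFGS and is at least as large for SR1. Thus the SR1 matrix $P_+$ dominates the BFGS one, and inversion gives (i). Finally, for SR1,
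\[
\frac{\det P_+}{\det P}=1+\frac{\|s-Py\|_B^2}{y^T(s-Py)}=\frac{s^TBs-y^Ts}{y^T(s-Py)},
\]
which gives (iii).
\end{proof}

The lemma applies to line 4 with $H=\int_0^1J(x_k+ts_k)\,dt$, for which $A\preceq H\preceq\omega A$.

\subsection{The inner iteration}
Fix a Newton step and omit its index $k$, except in $m_k$. PCG generates, from $u^{(0)}=0$,
\begin{gather*}
r^{(j)}=r-Ju^{(j)},\qquad z_j=Pr^{(j)},\qquad \rho_j=z_j^Tr^{(j)},\\
p_j=z_j+\frac{\rho_j}{\rho_{j-1}}\,p_{j-1}\quad(p_0=z_0),\qquad
\alpha_j=\frac{\rho_j}{p_j^TJp_j},\qquad u^{(j+1)}=u^{(j)}+\alpha_jp_j .
\end{gather*}
The $p_j$ are $J$-orthogonal, and the $z_j$ are $B$-orthogonal with $\|z_j\|_B^2=\rho_j$ \cite{HS}. If the residual vanishes early, PCG stops and the sums below run over the iterations performed. In the final counts such a step may be charged with the planned number of iterations.

Define
\[
D_j=\sum_{i=j}^{m_k-1}\alpha_i\rho_i,\qquad a=\sum_{j=0}^{m_k-1}\frac{D_j}{\rho_j}.
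\]
Since $\alpha_j\rho_j=\|\alpha_jp_j\|_J^2$, we have $d=\|u\|_J^2=D_0$ and $\|u^{(j)}\|_J^2\le d$. The recurrence for the directions gives $p_j=\rho_j\sum_{i\le j}z_i/\rho_i$, and therefore
\begin{equation}\label{HS}
u=\sum_j\frac{D_j}{\rho_j}\,z_j,\qquad \|u\|_B^2=\sum_j\frac{D_j^2}{\rho_j}\le ad .
\end{equation}

We have no useful bound on the largest eigenvalue of $P_kJ_k$. The following lemma takes its place.

\begin{lemma}\label{lem:alpha}
Let $\mathcal I$ be a set of inner indices of the same parity such that $\alpha_j<\tau$ for $j\in\mathcal I$. Then the vectors $z_j$, $j\in\mathcal I$, are both $B$-orthogonal and $J$-orthogonal, and $\|z_j\|_J^2>\|z_j\|_B^2/\tau$. At step $k$ of Algorithm {\rm\ref{alg}}, at most $2k$ of the $\alpha_j$ are smaller than $1$.
\end{lemma}
\begin{proof}
The vector $z_j$ is $p_j$ plus a multiple of $p_{j-1}$. Hence $z_i^TJz_j=0$ for $|i-j|\ge2$, and $\|z_j\|_J^2\ge\|p_j\|_J^2=\rho_j/\alpha_j$. This proves the first statement. For $\tau=1$ it shows, by the Courant--Fischer theorem, that $P_kJ_k$ has at least $|\mathcal I|$ eigenvalues above $1$.

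By Lemma \ref{lem:update}(ii) and Assumptions 2 and 3, $v^TP_kv=v^TP_0v\le v^TJ_k^{-1}v$ on a subspace of codimension at most $k$. So there are at most $k$ such eigenvalues, and each parity contributes at most $k$ indices.
\end{proof}

\subsection{A safeguard}
When $m_k$ is small compared with $k$, the inner iteration might be spent on large eigenvalues created by the updates. The \emph{safeguarded algorithm} inserts the following test after line 1.
\begin{quote}
If the final inner residual is nonzero and more than half of the $\alpha_j$ are smaller than $1/4$, \emph{reject} the step. Among these indices, let $\mathcal I$ be the larger parity class. Skip lines 2--4, set $x_{k+1}=x_k$, and obtain $P_{k+1}$ from $P_k$ by successive BFGS updates with the \emph{inner pairs} $(z_j,J_kz_j)$, $j\in\mathcal I$.
\end{quote}
The products $J_kz_j$ are combinations of the available $J_kp_j$. Inner pairs are also used in \cite{MN}; here they serve only as a repair. A step that is not rejected is called \emph{accepted}, so all steps of Algorithm \ref{alg} are accepted. By Lemma \ref{lem:alpha} no rejection occurs if $m_k\ge4k$ for all $k$.

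\begin{lemma}\label{lem:reject}
At a rejected step, $m_k<4|\mathcal I|$, $B_{k+1}\preceq B_k+\omega A$, and $\det B_{k+1}\ge4^{|\mathcal I|}\det B_k$.
\end{lemma}
\begin{proof}
The first inequality holds by construction. By Lemma \ref{lem:update}(i) and the $J_k$-orthogonality of the $z_j$,
\[
B_{k+1}-B_k\preceq\sum_{j\in\mathcal I}\frac{J_kz_jz_j^TJ_k}{z_j^TJ_kz_j}\preceq J_k\preceq\omega A .
\]
The two orthogonality relations of Lemma \ref{lem:alpha} show that the update with $z_i$ leaves $Bz_j$ unchanged for the other $j\in\mathcal I$. So the update with $z_j$ multiplies the determinant by $\|z_j\|_{J_k}^2/\|z_j\|_{B_k}^2>4$.
\end{proof}

\section{Effects of the low-rank update on the error}
In this section we consider the steps $k=0,\dots,K-1$ of either algorithm, with $E_K>0$. We put
\begin{equation}\label{defs}
\begin{gathered}
N=\sum_{k<K}m_k,\qquad \Lambda=\log\frac{E_0}{E_K},\qquad \hk=\max\{\kappa,\omega K\},\\
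G=\sqrt{\sigma\hk\,\Lambda(1+\Lambda)},\qquad w=6+\log\min\{\hk,N^2\}.
\end{gathered}
\end{equation}
Thus $\hk=\kappa$ during the first $\kappa/\omega$ steps. We also define
\[
V_k=e_k^TB_ke_k,\qquad \Theta_k=\frac{(e_k^TB_ku_k)^2}{u_k^TB_ku_k},
\]
except that $\Theta_k=0$ at a rejected step.

\begin{lemma}\label{lem:V}
For $k\le K$ we have $B_k\preceq2\hk A$ and $V_k\le2\hk E_k$. Moreover
\begin{equation}\label{budget}
\sum_{k\ {\rm accepted}}\frac{d_k}{E_k}\le\sigma\Lambda,\qquad\sum_{k<K}\frac{\Theta_k}{E_k}\le4\hk\,(1+\Lambda).
\end{equation}
\end{lemma}
\begin{proof}
By Lemmas \ref{lem:update} and \ref{lem:reject}, $B_{k+1}\preceq B_k+\omega A$ at every step. So $B_k\preceq(\kappa+\omega k)A$, and the bound on $V_k$ follows from (\ref{convex}). Line 2 gives $d_k/E_k\le\sigma(1-E_{k+1}/E_k)\le\sigma\log(E_k/E_{k+1})$, which proves the first inequality in (\ref{budget}).

At an accepted step, the matrix $B_k-B_ks_ks_k^TB_k/s_k^TB_ks_k$ annihilates $s_k$. Its quadratic form therefore has the same value at $e_{k+1}=e_k-s_k$ as at $e_k$, namely $V_k-\Theta_k$. Lemma \ref{lem:update}(i) and $\|e_{k+1}\|_A^2\le E_{k+1}\le E_k$ yield
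\begin{equation}\label{Vstep}
V_{k+1}\le V_k-\Theta_k+\omega E_k .
\end{equation}
By Lemma \ref{lem:reject} this holds at rejected steps as well.

Let $\Psi_k=E_k+V_k/(2\hk)$. Then $E_k\le\Psi_k\le2E_k$ and $\Psi_0\le\frac32E_0$. From (\ref{Vstep}),
\[
\log\frac{\Psi_{k+1}}{\Psi_k}\le\frac{\Psi_{k+1}-\Psi_k}{\Psi_k}\le-\frac{\Theta_k}{4\hk E_k}+\frac{\omega}{2\hk}.
\]
Summing and using $\omega K\le\hk$, we obtain $\sum_k\Theta_k/(4\hk E_k)\le\Lambda+\log\frac32+\frac12\le\Lambda+1$.
\end{proof}

An accepted step is called \emph{long} if $d_k>E_k/(2\omega)$, and \emph{short} otherwise. The next lemma shows that the two sums in (\ref{budget}) cannot both receive small contributions from a short step.

\begin{lemma}\label{lem:short}
At a short step the final inner residual is nonzero, and
\begin{equation}\label{aupper}
a\le16\,\frac dE\cdot\frac\Theta E .
\end{equation}
If $\alpha_j\ge\tau$ for $\nu\ge1$ inner indices, then $a\ge\tau$ and
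\begin{equation}\label{alower}
\tau\nu^2\le a\,\Big(1+\log\frac{32\,\hk\,d}{\tau E}\Big).
\end{equation}
\end{lemma}
\begin{proof}
By (\ref{convex}), $\|u^{(j)}\|_J^2\le d$ and $J\preceq\omega A$, every inner residual, the final one included, satisfies
\begin{equation}\label{angle}
e^Tr^{(j)}=e^Tr-e^TJu^{(j)}\ge\frac{E+\|e\|_A^2}{2}-\sqrt{\omega d}\,\|e\|_A\ge\frac{E-\omega d}{2}\ge\frac E4 .
\end{equation}
In particular none of them vanishes. By (\ref{HS}), $Bu$ is a combination of the inner residuals with positive coefficients whose sum is $a$. Hence $e^TBu\ge aE/4$, and $\Theta\ge a^2E^2/(16ad)$. This is (\ref{aupper}).

Let $j_1<\dots<j_\nu$ be indices with $\alpha_j\ge\tau$, and put $\beta_j=\alpha_j\rho_j/D_j\in(0,1]$. Then
\[
a\ge\tau\sum_{i=1}^\nu\frac1{\beta_{j_i}}\ge\frac{\tau\nu^2}{\sum_i\beta_{j_i}},
\]
and the first of these inequalities gives $a\ge\tau$. For $i<\nu$ we have
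\[
\beta_{j_i}\le1-D_{j_{i+1}}/D_{j_i}\le\log(D_{j_i}/D_{j_{i+1}}),
\]
so $\sum_i\beta_{j_i}\le1+\log(d/D_{j_\nu})$. Finally, (\ref{angle}) and the Cauchy--Schwarz inequality give $\rho_j\ge E^2/(16V)\ge E/(32\hk)$. Thus $D_{j_\nu}\ge\tau E/(32\hk)$, and (\ref{alower}) follows.
\end{proof}

\begin{proposition}\label{prop:count}
There are at most $2\sigma\omega\Lambda$ long steps, and
\begin{equation}\label{suma}
\sum_{k\ {\rm short}}\sqrt{a_k}\le8G .
\end{equation}
Let $1/4\le\tau\le1$. If at every short step at least half of the $\alpha_j$ are at least $\tau$, then
\begin{equation}\label{summ}
\sum_{k\ {\rm short}}m_k\le16\sqrt{w/\tau}\;G .
\end{equation}
\end{proposition}
\begin{proof}
The number of long steps is bounded by the first inequality in (\ref{budget}). By (\ref{aupper}), (\ref{budget}) and the Cauchy--Schwarz inequality, the sum in (\ref{suma}) is at most $4\sqrt{\sigma\Lambda\cdot4\hk(1+\Lambda)}=8G$.

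If $\sigma\hk\Lambda\ge N^2$, then $N\le G$ and (\ref{summ}) is immediate. Otherwise (\ref{budget}) gives $\hk d_k/E_k\le N^2$, while $d_k/E_k\le1$ at short steps. Since $1+\log128<6$, the last factor in (\ref{alower}) is then at most $w$. Taking $\nu\ge m_k/2$ we obtain $m_k\le2\sqrt{wa_k/\tau}$, and (\ref{suma}) completes the proof.
\end{proof}

\section{The total number of linear iterations}
We keep the notation (\ref{defs}). Let $0<\varepsilon\le e^{-2}$ and $\ell=\log(1/\varepsilon)$. We say that \emph{accuracy $\varepsilon$} is reached when $E_k\le\varepsilon E_0$. The constant $C$ and those implied by $O(\cdot)$ depend only on $\omega$ and $\sigma$.

\subsection{Limited memory implementation}
The unmodified method only needs four inner iterations for each stored pair.

\begin{theorem}\label{th:main}
Let Assumptions {\rm1--3} hold and let $x_0$ be arbitrary. If Algorithm {\rm\ref{alg}} is run with $4k\le m_k\le m$ for $k<K$, then
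\begin{equation}\label{main}
N\le16\sqrt{\sigma w\hk\,\Lambda(1+\Lambda)}+2\sigma\omega m\Lambda .
\end{equation}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:alpha}, at a short step at least $m_k-2k\ge m_k/2$ of the $\alpha_j$ are at least $1$. Apply (\ref{summ}) with $\tau=1$. Each long step costs at most $m$ iterations. Steps at which PCG terminates exactly are long by Lemma \ref{lem:short}, so they are included.
\end{proof}

We limit the memory by periodic restarts, as in \cite{BBMP}. After every $k_{\max}$ steps the pairs are discarded and the method continues with an initial preconditioner satisfying Assumption 3, possibly a new one.

\begin{corollary}\label{cor:lm}
Under Assumptions {\rm1--3}, run Algorithm {\rm\ref{alg}} with $m_k=m$ and a restart every $k_{\max}$ steps, where $1\le k_{\max}\le m/4$. Then accuracy $\varepsilon$ is reached within
\[
mk_{\max}+C\Big(\frac{\kappa\log m}{m\,k_{\max}}+\sqrt{\kappa\log m}+m\Big)\ell
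\]
linear iterations.
\end{corollary}
\begin{proof}
Apply Theorem \ref{th:main} to a complete cycle, for which $K=k_{\max}$, $N=mk_{\max}$ and $w\le6+4\log m$. One of the two terms in (\ref{main}) is at least $N/2$. If it is the first, distinguish the cases $\Lambda\le1$ and $\Lambda>1$. This gives
\[
\frac N\Lambda\le\max\Big\{\frac{2048\,\sigma w\hk}{mk_{\max}},\ 46\sqrt{\sigma w\hk},\ 4\sigma\omega m\Big\}.
\]
If $\hk=\omega k_{\max}$, all three entries are $O(m)$. Otherwise $\hk=\kappa$. The values of $\Lambda$ for the cycles completed before accuracy $\varepsilon$ is reached add up to less than $\ell$, and the last cycle costs at most $mk_{\max}$.
\end{proof}

The choice of $m$ and $k_{\max}$ of order $(\kappa\log2\kappa)^{1/4}$ gives $O(\sqrt{\kappa\log2\kappa}\,\ell)$ iterations. A growing inner iteration count achieves the same leading term without knowledge of $\kappa$.

\begin{corollary}\label{cor:grow}
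Under Assumptions {\rm1--3}, Algorithm {\rm\ref{alg}} with $m_k=4k+1$ and no restarts reaches accuracy $\varepsilon$ in $N=O(\sqrt{\kappa\log2\kappa}\,\ell+\ell^2)$ linear iterations and at most $\sqrt N$ Newton steps.
\end{corollary}
\begin{proof}
Let $K\ge1$ and $E_K>\varepsilon E_0$. Then $\Lambda<\ell$ and $K^2\le N\le2K^2$, and we may take $m=4K$. If $\hk=\omega K$, then $w\hk=O(N)$. In either case (\ref{main}) gives $N\le C(\sqrt{\kappa\log2\kappa}+\sqrt N)\ell$, which implies the stated bound. One further step multiplies $N$ by at most $6$.
\end{proof}

\subsection{Arbitrary inner stopping rules}\label{sec:safe}
To remove the condition $m_k\ge4k$ we must count the inner pairs. We do so with a determinant argument in the manner of \cite{Powell}, in which the number of updates takes the place of the dimension.

\begin{lemma}\label{lem:det}
Suppose that SR1 is used only under {\rm(\ref{margin})}. Let $q$ be the number of inner pairs used in the first $K$ steps, so that $q=0$ without the safeguard. Then
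\begin{equation}\label{det}
2^q\le\prod_{k\ {\rm accepted}}\min\{8\hk,\ 4\omega a_k\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $K_a$ be the number of accepted steps and $p=K_a+q$. By Lemma \ref{lem:update}(i), $B_K\preceq B_0+M$, where $M$ is the sum of the $p$ matrices $yy^T/y^Ts$. Each of them has rank one and is dominated by $\omega A\preceq B_0$. So $P_0^{1/2}MP_0^{1/2}$ is positive semidefinite with rank and trace at most $p$. The inequality between the arithmetic and geometric means gives $\det B_K\le2^p\det B_0$.

Put $\gamma_k=s_k^TB_ks_k/y_k^Ts_k$. By Lemmas \ref{lem:update}(iii) and \ref{lem:reject},
\[
\det B_K\ge4^q\det B_0\prod_{k\ {\rm accepted}}(2\gamma_k)^{-1}.
\]
Hence $2^q\le\prod4\gamma_k$. Now $\gamma_k\le\|u_k\|_{B_k}^2/\|u_k\|_A^2$. This quotient is at most $2\hk$ by Lemma \ref{lem:V}. It is also at most $\omega a_k$, by (\ref{HS}) and $d_k\le\omega\|u_k\|_A^2$.
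\end{proof}

\begin{theorem}\label{th:safe}
Let Assumptions {\rm1--3} hold and let $x_0$ be arbitrary. Run the safeguarded algorithm with any $1\le m_k\le m$, using SR1 only under {\rm(\ref{margin})}. Then, with rejected steps included,
\begin{equation}\label{safe}
N\le32\big(\sqrt w+2\log_2(4\omega)\big)\,G+2\sigma\omega\big(m+4\log_2(8\hk)\big)\Lambda .
\end{equation}
On average at most $\log_2(8\hk)$ inner pairs are stored per accepted step. Accuracy $\varepsilon$ is reached within
\[
O\big((\sqrt{\kappa\log2\kappa}+m)\,\ell+\ell^2\log\ell\big)
\]
linear iterations.
\end{theorem}
\begin{proof}
A short step has a nonzero final residual and was not rejected. So at least half of its $\alpha_j$ are at least $1/4$. By Proposition \ref{prop:count}, the accepted steps cost at most $32\sqrt w\,G+2\sigma\omega m\Lambda$ iterations.

By Lemma \ref{lem:reject} the rejected steps cost at most $4q$. At a short step $2\sqrt{a_k}\ge1$ by Lemma \ref{lem:short}, and so
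\[
\log_2(4\omega a_k)=\log_2\omega+2\log_2(2\sqrt{a_k})\le2\sqrt{a_k}\,\log_2(4\omega).
\]
Use this in (\ref{det}) for the short steps, and the bound $8\hk$ for the long ones. With Proposition \ref{prop:count} we obtain
\[
q\le16\log_2(4\omega)\,G+2\sigma\omega\Lambda\log_2(8\hk),
\]
which proves (\ref{safe}). The statement on storage follows by using $8\hk$ in every factor of (\ref{det}).

Now let $E_K>\varepsilon E_0$, so that $\Lambda<\ell$. If $\hk=\kappa$, then (\ref{safe}) gives $N=O((\sqrt{\kappa\log2\kappa}+m)\ell)$. Otherwise $\hk=\omega K\le\omega N$, and it gives $N\le C(\sqrt{N\log2N}+m)\ell$. This implies $N=O(m\ell+\ell^2\log\ell)$. One further step costs at most $m$.
\end{proof}

\subsection{The number of Newton steps}\label{sec:outer}
With no safeguard and no condition on $m_k$, the same lemmas still bound the number of outer steps.

\begin{theorem}\label{th:outer}
Let Assumptions {\rm1--3} hold and let $x_0$ be arbitrary. Run Algorithm {\rm\ref{alg}} with any $m_k\ge1$, using SR1 only under {\rm(\ref{margin})}. Then
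\[
K\le16\sqrt\omega\,G+\sigma\omega\big(2+\log(8\hk)\big)\Lambda ,
\]
and accuracy $\varepsilon$ is reached within $O(\sqrt\kappa\,\ell+\ell^2)$ Newton steps.
\end{theorem}
\begin{proof}
Let $K_s$ and $K_l$ be the numbers of short and long steps. Take logarithms in (\ref{det}), with $q=0$, and use $\log(4\omega a)\le4\sqrt{\omega a}-2$. By (\ref{suma}),
\[
0\le32\sqrt\omega\,G-2K_s+K_l\log(8\hk).
\]
Since $K_l\le2\sigma\omega\Lambda$, the first claim follows. As long as $\Lambda<\ell$, it gives $K\le C\ell\sqrt{\max\{\kappa,\omega K\}}$, which implies the second.
\end{proof}

\begin{remark}\rm
For $m_k=1$ the step is a positive multiple of $-P_kF(x_k)$, whatever $J_k$ is. Taking $J_k=\omega A$ in the analysis, exact line search satisfies line 2 with $\sigma=1$. Theorem \ref{th:outer} therefore applies to the classical BFGS method with exact line search, under Assumptions 1 and 3.
\end{remark}

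\section{Model problems}

\subsection{A linear problem giving lower bounds}
The following example is classical \cite{Forsythe,Greenbaum}. That Krylov lower bounds apply to Quasi-Newton and truncated Newton methods was pointed out in \cite{JD}. We include the argument in order to compare it with (\ref{main}).

\begin{proposition}\label{prop:lower}
For $\kappa>1$ and each integer $\nu\ge1$ there is a linear problem satisfying Assumptions {\rm1--3}, with $\omega=1$, $J_k=A$ and $P_0=I$, such that:
\begin{enumerate}
\item[\rm(a)] without updates, with $m_k=\nu$ and exact line search, $N\ge(\kappa-1)\Lambda/(4\nu)$;
\item[\rm(b)] with updates, safeguarded or not, $N\le\nu$ implies $\Lambda(1+\Lambda)\le20\nu^2/(\kappa-1)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $R$ be the Chebyshev polynomial of degree $\nu$ for $[1/\kappa,1]$, normalized by $R(0)=1$, and let $\lambda_0<\dots<\lambda_\nu$ be its extremal points. The values $R(\lambda_i)$ alternate in sign and have modulus $1/\cosh(\nu\theta)$, where $\cosh\theta=(\kappa+1)/(\kappa-1)$. In particular $\theta^2\le4/(\kappa-1)$.

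Take $A=\mathrm{diag}(\lambda_i)$, and let the squared components of $r_0$ be $\prod_{j\ne i}|\lambda_i-\lambda_j|^{-1}$. For a polynomial $g$ of degree less than $\nu$, the number $r_0^TR(A)g(A)r_0$ is a multiple of the $\nu$-th divided difference of $g$, so it vanishes. Hence $R(A)r_0$ is the residual after $\nu$ Conjugate Gradient iterations. These iterations decrease $\log E$ by
\[
2\log\cosh(\nu\theta)\le\min\{\nu^2\theta^2,\,2\nu\theta\}.
\]
The moduli of the residual components are all multiplied by the same factor, and exact line search gives $t_k=1$. Every step without updates therefore repeats the first, which proves (a).

Let $\mathcal K_j=\mathrm{span}\{r_0,\dots,A^{j-1}r_0\}$. By induction on the steps, after a total of $j$ linear iterations we have $x_k-x_0\in\mathcal K_j$ and $\mathrm{range}(P_k-I)\subset\mathcal K_{j+1}$. Indeed, the next inner iteration has $z_i\in\mathcal K_{j+i+1}$, and an update changes $P$ by a matrix with range in $\mathrm{span}\{s,Py\}$. For $N\le\nu$, the optimality of Conjugate Gradients gives $\Lambda\le2\log\cosh(\nu\theta)$. Thus $\Lambda+\Lambda^2\le5\nu^2\theta^2$, which is (b).
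\end{proof}

Part (a) shows that the acceleration is due to the updates. By part (b), the dependence of the leading terms of (\ref{main}) and (\ref{safe}) on $\kappa$ and $\Lambda$ cannot be improved by more than the factor $\sqrt w$ and a constant.

\subsection{Quasilinear elliptic problems}
Consider
\[
f(v)=\int_\Omega\big(W(\nabla v)+g(x,v)\big)\,dx,\qquad c_1I\preceq\nabla^2W\preceq c_2I,\quad 0\le\partial_v^2g\le c_3,
\]
where $c_1>0$ and $W$, $g$ are twice continuously differentiable. Discretize it by linear finite elements with zero boundary values on a quasi-uniform simplicial mesh of width $h$, in two or three dimensions. Let $A$ be $c_1$ times the stiffness matrix of the Laplacian. If $\int v^2\le C_\Omega\int|\nabla v|^2$, then Assumption 1 holds with $\omega=(c_2+c_3C_\Omega)/c_1$, independently of $h$. Since an element has at most four nodes, the Jacobi matrix $B_0=4\omega\,\mathrm{diag}(A)$ satisfies Assumption 3, with $\kappa=O(h^{-2})$.

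For $J_k$ we may take the current Jacobian or any earlier one. If $W(\xi)=\varphi(|\xi|)$ we may also take the Picard matrix, whose diffusion coefficient $\varphi'(|\nabla v|)/|\nabla v|$ lies in $[c_1,c_2]$. In each case, with the backtracking search of Section 2, Corollary \ref{cor:grow} gives
\[
O\big(h^{-1}\sqrt{\log(1/h)}\;\ell+\ell^2\big)
\]
linear iterations for the whole nonlinear solution as $h\to0$, from any initial guess. The constant now depends on the $c_i$, the domain and the mesh regularity. For fixed $\varepsilon$, only $O(h^{-1/2}\log^{1/4}(1/h))$ Newton steps are taken.

\section{Conclusions}
For SPD Jacobians that are spectrally equivalent, and a suitably scaled initial preconditioner, secant pairs taken from the Newton steps make up for the truncation of the inner iteration. If at least four inner iterations are performed per stored pair, a cycle of Newton steps obeys the worst-case bound of one uninterrupted PCG run of the same total length, up to constants, a logarithmic factor and the oversolving term in (\ref{main}). This holds from any starting point and with approximate Jacobians, and the proof uses no bounded deterioration property. A safeguard extends the bound to arbitrary inner stopping rules.

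We do not know whether the factor $\sqrt w$ is necessary, or whether the safeguard can be omitted when $m_k<4k$. Our limited memory result concerns periodic restarts and does not cover the sliding window of \cite{BMM}, in which only the oldest pair is dropped. The eigenvalue experiments of \cite{BMM} motivated the analysis, but the Rayleigh quotient does not satisfy Assumption 1 globally. Finally, Lemma \ref{lem:alpha} relies on exact orthogonality within each inner iteration, and the effect of rounding errors remains to be studied.

\end{document}
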